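# A Short Proof that Width and Depth Limits Commute in Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayou and Yang (2023) showed that a random ReLU residual network with branches scaled by $1/\sqrt{\text{depth}}$ has Gaussian neurons and a deterministic covariance in the limit of large width $n$ and depth $L$, whatever the relative growth of $n$ and $L$. We derive all three of their main theorems from one discrete coupling, in which the square root of each layer's Gram matrix is replaced by an expected value. The proof uses the spectral theorem, the Gaussian Poincaré inequality and two linear recursions. It needs no stochastic calculus, truncation or non-degeneracy assumption. It gives the rate $n^{-1/2}+L^{-1}$, uniformly in the angle between the inputs.

## 1. Introduction

Calculations for large random networks usually send the width to infinity before the depth. Hayou and Yang (2023) proved that the order does not matter for residual networks (ResNets) with $1/\sqrt L$ branches. The law of a neuron, the neural covariance and the neural correlation all lie within $O(n^{-1/2}+L^{-1/2})$ of their limits.

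This paper gives a short proof of these results. A layer adds Gaussian noise to each neuron, multiplied by the square root of the Gram matrix of the post-activations. This square root is an $O(n^{-1/2})$-Lipschitz function of the pre-activations, even when it is singular. We use that fact twice. It shows that the square root stays close to its mean when the pre-activations are Gaussian. It also shows that errors grow by a factor of at most $1+O(1/L)$ per layer. The network therefore stays within a bounded distance of $n$ independent Gaussian neurons, for which the theorems are elementary.

The results are stated in Section 5, and Appendices A–D contain the complete proof. Beyond basic linear algebra, calculus and probability, the only result used without proof is the Gaussian Poincaré inequality.

## 2. Related Work

### 2.1 Infinite-width limit

At fixed depth, Basteri and Trevisan (2024) bound the Wasserstein distance between a network and its Gaussian limit by comparing square roots of covariance matrices layer by layer. Agazzi, Mosig García and Trevisan (2026) extend this method to tensor programs, after a reduction to non-degenerate programs. Their constant depends on the program, and hence on the depth. We represent a layer in the same way as these authors.

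### 2.2 Infinite-depth limit

*Width first.* The limiting kernel was identified by Hayou et al. (2021) in the sequential limit.

*Width and depth in any order.* Hayou and Yang (2023) approximate the network by a stochastic differential equation, using a width-uniform Euler estimate. They then prove a McKean–Vlasov limit with the help of a tail bound, and import the sequential limit to identify the kernel. Muça Cirone, Lemercier and Salvi (2023) extend the exchange of limits to controlled ResNets. Zhang and Hayou (2026) treat linear ResNets during training.

The closest work, and the simplest earlier proof known to us, is Hayou (2024). It avoids stochastic calculus, covers general branch scalings, and concerns the covariance rather than the law of the neurons. It compares the network with an auxiliary process, then runs a second probabilistic estimate to compare the covariance of that process with the infinite-width kernel. It also has to control the event that a norm vanishes. Our auxiliary process has exactly independent Gaussian rows, so the second estimate becomes the variance of an i.i.d. average, and no exceptional event occurs. Hayou (2024) also sharpens the depth term, and we claim no priority for the rate $1/L$.

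### 2.3 Mean-field limits

Driving a particle system and its limit with the same noise is the classical synchronous coupling (Sznitman, 1991). Our Lemma 1 is the inequality of Araki and Yamagami (1981), with its standard proof (see Kittaneh, 1985). The resulting Lipschitz bound for square roots of covariances has been used for ensemble samplers by Carrillo and Vaes (2021) and Vaes (2024). The latter combines it with a synchronous coupling and assumes a positive definite covariance to control the sampling error.

Our contribution is the way these tools are combined. We centre the square root at its own mean and obtain its concentration from the same Lipschitz bound, so no eigenvalue has to be bounded from below.

## 3. Setup and Definitions

Let $d,n,L\ge1$, and let $\phi(x)=\max(x,0)$ act entrywise. For $a\in\mathbb R^d$, the network is

$$
Y_0(a)=W_{in}a,\qquad Y_{l+1}(a)=Y_l(a)+\frac1{\sqrt L}W_{l+1}\phi(Y_l(a)),\quad 0\le l<L. \tag{1}
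$$

The entries of $W_{in}\in\mathbb R^{n\times d}$ are $\mathcal N(0,1/d)$, those of $W_l\in\mathbb R^{n\times n}$ are $\mathcal N(0,1/n)$, and all are independent. The $i$-th neuron is $Y^i_l(a)$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. The distance $\mathcal W_1(\mu,\nu)$ is the supremum of $|\int g\,d\mu-\int g\,d\nu|$ over $1$-Lipschitz $g$. The letter $C$ denotes an absolute constant that may change between occurrences.

**Definition 1 (Neural covariance and correlation).** For $a,b\neq0$ and $t\in[0,1]$,

$$
\hat q_t(a,b)=\frac{\langle Y_{\lfloor tL\rfloor}(a),Y_{\lfloor tL\rfloor}(b)\rangle}{n},\qquad
\hat c_t(a,b)=\frac{\hat q_t(a,b)}{\sqrt{\hat q_t(a,a)\,\hat q_t(b,b)}}.
$$

The denominator is almost surely positive, because $Y_0(a)$ has a density and each increment is conditionally either zero or a non-degenerate Gaussian.

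**Definition 2 (Limiting kernel).** Let $f(z)=\frac1\pi\big(z\arcsin z+\sqrt{1-z^2}\big)+\frac z2$ on $[-1,1]$. The kernel $q_t$ starts from $q_0(a,b)=\langle a,b\rangle/d$ and solves

$$
\frac{dq_t(a,b)}{dt}=\frac12\sqrt{q_t(a,a)q_t(b,b)}\;f(c_t(a,b)),\qquad
c_t(a,b)=\frac{q_t(a,b)}{\sqrt{q_t(a,a)q_t(b,b)}}. \tag{2}
$$

This is the flow $\dot q_t=\frac12\frac{f(c_t)}{c_t}q_t$ of Hayou and Yang, written so that it also makes sense at $c_t=0$. Note that $f(-1)=0$, $f(1)=1$ and $f'(z)=\frac12+\frac1\pi\arcsin z\in[0,1]$. Hence

$$
q_t(a,a)=v(t,a):=d^{-1}\|a\|^2e^{t/2},\qquad \dot c_t=\tfrac12\big(f(c_t)-c_t\big).
$$

The last vector field is Lipschitz, positive at $-1$ and zero at $1$. So (2) has a unique solution, and $c_t\in[-1,1]$.

## 4. Warmup: Why Two Inputs Are Harder Than One

For a single input, a layer adds independent Gaussians whose common standard deviation is a scalar, and one can replace that scalar by a deterministic one. Doing so separately for $a$ and $b$ gives two Gaussian processes. However, their noises have a random correlation shared by all neurons, so the pairs of coordinates need not be independent across neurons. The last step of the covariance proof in Hayou and Yang (2023) uses this independence, and therefore needs a further argument.

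To get independence by construction, we treat both inputs at once. For $X\in\mathbb R^{n\times2}$, define the positive semidefinite matrix

$$
\sigma(X)=\Big(\tfrac1n\,\phi(X)^\top\phi(X)\Big)^{1/2}\in\mathbb R^{2\times2}.
$$

The obvious plan is to apply the law of large numbers to $\sigma^2$ and take square roots. But the square root is only $\frac12$-Hölder near singular matrices. That plan gives either the rate $n^{-1/4}$ or a constant that blows up as $b\to a$. We avoid the loss by working with $\sigma$ and $\mathbb E\sigma$ directly, and squaring only afterwards.

## 5. Main Results: Width and Depth Commute

Set

$$
\varepsilon=\frac1{\sqrt n}+\frac1L .
$$

Since $\varepsilon\le n^{-1/2}+L^{-1/2}$, the statements below contain Theorems 1–3 of Hayou and Yang (2023). They hold for all $n,L\ge1$.

### 5.1 Distribution of the pre-activations

**Theorem 1 (Gaussian and independent neurons).** Let $a\ne0$, let $i_1,\dots,i_m\le n$ be distinct, and let $\mu^t_{n,L}$ be the joint law of $Y^{i_1}_{\lfloor tL\rfloor}(a),\dots,Y^{i_m}_{\lfloor tL\rfloor}(a)$. Then

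$$
\sup_{t\in[0,1]}\mathcal W_1\big(\mu^t_{n,L},\ \mathcal N(0,v(t,a)I_m)\big)\le C\sqrt m\,\frac{\|a\|}{\sqrt d}\,\varepsilon .
$$

In particular, as $\min(n,L)\to\infty$, each neuron converges weakly to $\mathcal N(0,v(t,a))$, and any fixed number of distinct neurons become independent.

The proof, in Appendix B, reads the coupling of Appendix A one neuron at a time.

### 5.2 Neural covariance

**Theorem 2 (Covariance).** For all $a,b\ne0$,

$$
\sup_{t\in[0,1]}\|\hat q_t(a,b)-q_t(a,b)\|_{L_2}\le C\,\frac{\|a\|\|b\|}{d}\,\varepsilon .
$$

The same coupling compares $\hat q_t$ with an average of $n$ independent variables; see Appendix C.

**Theorem 3 (Correlation).** For all $a,b\ne0$,

$$
\sup_{t\in[0,1]}\|\hat c_t(a,b)-c_t(a,b)\|_{L_2}\le C\varepsilon .
$$

Appendix D deduces this from Theorem 2 by a pointwise inequality.

## 6. Role of Width and Depth

Neither term of $\varepsilon$ can be improved in Theorem 2. Take orthogonal inputs with $\|a\|^2=\|b\|^2=d$. For $t<1/L$, the variable $\hat q_t(a,b)=\hat q_0(a,b)$ has mean $0$ and variance $1/n$. Since $f$ is non-negative and increasing with $f(0)=1/\pi$, equation (2) gives $q_t(a,b)\ge t/(2\pi)$. Therefore

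$$
\sup_{t\in[0,1]}\|\hat q_t(a,b)-q_t(a,b)\|_{L_2}^2\ge\frac1n+\frac1{(2\pi L)^2}.
$$

## 7. Conclusion and Limitations

The commutation of width and depth in (1) follows from the Lipschitz property of one $2\times2$ matrix. The argument relies on Gaussian weights that are independent across layers, so it does not apply to trained networks. We have not tried to optimize the absolute constants, and they are large.

## Appendix A. Technical Results

Both (1) and (2) are positively homogeneous in each input, so from now on $\|a\|^2=\|b\|^2=d$. We allow $a=b$.

### A.1 Standard facts

**Poincaré inequality.** If $G$ is a standard Gaussian vector and $h$ is locally Lipschitz with a gradient of polynomial growth, then $\operatorname{Var}h(G)\le\mathbb E\|\nabla h(G)\|^2$. The $C^1$ case is Theorem 3.20 of Boucheron, Lugosi and Massart (2013), and the general case follows by mollification.

**Fourth moments.** Let $\xi$ be a centred Gaussian vector with $\mathbb E\|\xi\|^2=s$. Minkowski's inequality applied to $\sum_i\xi_i^2$ gives $\mathbb E\|\xi\|^4\le3s^2$. Odd moments vanish, so for deterministic $x$,

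$$
\mathbb E\|x+\xi\|^4=\|x\|^4+2s\|x\|^2+4\,\mathbb E\langle x,\xi\rangle^2+\mathbb E\|\xi\|^4\le(\|x\|^2+3s)^2. \tag{3}
$$

**Discrete Grönwall bound.** For $\kappa,\beta\ge0$,

$$
x_0=0,\quad x_{l+1}\le x_l+\frac\kappa L(x_l+\beta)\quad\Longrightarrow\quad x_l\le\beta e^\kappa\ \text{ for } l\le L, \tag{4}
$$

because $x_l+\beta\le(1+\kappa/L)^l\beta$ by induction.

**Arc-cosine formula** (Cho and Saul, 2009). For $z\sim\mathcal N(0,Q)$ in $\mathbb R^2$, put $F(Q)=\mathbb E\,\phi(z)\phi(z)^\top$. If $Q$ has a positive diagonal, then

$$
F(Q)_{jk}=\tfrac12\sqrt{Q_{jj}Q_{kk}}\;f\Big(Q_{jk}\big/\sqrt{Q_{jj}Q_{kk}}\Big). \tag{5}
$$

Indeed, for unit variances and correlation $\cos\theta$ with $\theta\in[0,\pi]$, polar coordinates give the value

$$
\frac1\pi\int_{\theta-\pi/2}^{\pi/2}\cos u\,\cos(u-\theta)\,du=\frac{\sin\theta+(\pi-\theta)\cos\theta}{2\pi}=\tfrac12f(\cos\theta).
$$

Let $\mathcal K$ be the set of positive semidefinite $2\times2$ matrices with diagonal entries in $[1,2]$. Since $f$ is bounded and Lipschitz, (5) shows that $F$ is bounded and Lipschitz on $\mathcal K$.

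### A.2 The square root of the Gram matrix

**Lemma 1 (Lipschitz bound; Araki–Yamagami).** For all $X,X'\in\mathbb R^{n\times2}$,

$$
\|\sigma(X)-\sigma(X')\|^2\le\frac2n\|X-X'\|^2 .
$$

*Proof.* Let $A,B$ be symmetric matrices with orthonormal eigenbases $(u_i),(w_j)$ and eigenvalues $(\alpha_i),(\beta_j)$. Write $|A|=(A^2)^{1/2}$. Computing Frobenius norms in these two bases,

$$
\big\||A|-|B|\big\|^2=\sum_{i,j}(|\alpha_i|-|\beta_j|)^2\langle u_i,w_j\rangle^2\le\sum_{i,j}(\alpha_i-\beta_j)^2\langle u_i,w_j\rangle^2=\|A-B\|^2 .
$$

Take

$$
A=\frac1{\sqrt n}\begin{pmatrix}0&\phi(X)\\ \phi(X)^\top&0\end{pmatrix},
$$

and define $B$ from $X'$ in the same way. The lower right block of $|A|-|B|$ is $\sigma(X)-\sigma(X')$, while $\|A-B\|^2=\frac2n\|\phi(X)-\phi(X')\|^2\le\frac2n\|X-X'\|^2$. ∎

**Lemma 2 (Concentration).** If $Z\in\mathbb R^{n\times2}$ has i.i.d. $\mathcal N(0,Q)$ rows with $Q\in\mathcal K$, then

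$$
\|\sigma(Z)-\mathbb E\sigma(Z)\|_{L_4}^2\le\frac{72}n .
$$

*Proof.* Write $Z=GQ^{1/2}$ with $G$ standard Gaussian, and note that $\|Q^{1/2}\|^2=\operatorname{tr}Q\le4$. By Lemma 1, each entry $h$ of $\sigma(Z)-\mathbb E\sigma(Z)$ is a centred $\lambda$-Lipschitz function of $G$, with $\lambda^2=8/n$. The Poincaré inequality for $h$ and then for $h^2$ gives

$$
\mathbb Eh^2\le\lambda^2,\qquad \mathbb Eh^4\le(\mathbb Eh^2)^2+4\lambda^2\,\mathbb Eh^2\le5\lambda^4 .
$$

Summing $\|h^2\|_{L_2}$ over the four entries yields the bound $4\sqrt5\,\lambda^2\le72/n$. ∎

### A.3 The coupling

Let $Y_l\in\mathbb R^{n\times2}$ have columns $Y_l(a)$ and $Y_l(b)$. Let $\mathbf q_t\in\mathcal K$ be the matrix $(q_t(x,y))_{x,y\in(a,b)}$. By (2) and (5), $\dot{\mathbf q}_t=F(\mathbf q_t)$.

The rows of $Y_0$ are i.i.d. $\mathcal N(0,\mathbf q_0)$. Given $Y_0,\dots,Y_l$, the rows of $W_{l+1}\phi(Y_l)$ are i.i.d. $\mathcal N(0,\sigma(Y_l)^2)$. The theorems concern only the law of $(Y_l)$, so we may assume that

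$$
Y_{l+1}=Y_l+\frac1{\sqrt L}\,G_{l+1}\,\sigma(Y_l),
$$

where $G_1,\dots,G_L$ are standard Gaussian $n\times2$ matrices, independent of each other and of $Y_0$. Using the same matrices, define recursively

$$
Z_0=Y_0,\qquad Z_{l+1}=Z_l+\frac1{\sqrt L}\,G_{l+1}\,S_l,\qquad S_l=\mathbb E\,\sigma(Z_l).
$$

The matrices $S_l$ are deterministic and symmetric. Hence the rows of $Z_l$ are i.i.d. $\mathcal N(0,Q_l)$, where $Q_0=\mathbf q_0$ and $Q_{l+1}=Q_l+S_l^2/L$.

**Proposition 1 (Coupling with independent neurons).** For all $0\le l\le L$ and $t\in[0,1]$:

1. $Q_l\in\mathcal K$;
2. $\|Y_l-Z_l\|_{L_4}\le C$;
3. $\|Q_{\lfloor tL\rfloor}-\mathbf q_t\|\le C\big(\frac1n+\frac1L\big)$.

The norm in part 2 is not normalized by the width: it measures the total error over all $n$ neurons.

*Proof.* **Part 1.** Since $\mathbb E[\sigma(Z_l)^2]=F(Q_l)$, we have

$$
S_l^2=F(Q_l)-R_l,\qquad R_l:=\mathbb E\big[(\sigma(Z_l)-S_l)^2\big]\succeq0. \tag{6}
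$$

Thus $0\le(S_l^2)_{jj}\le F(Q_l)_{jj}=\frac12(Q_l)_{jj}$. By induction, $1\le(Q_l)_{jj}\le(1+\frac1{2L})^l<2$.

**Part 2.** Put $D_l=Y_l-Z_l$ and $x_l=\|D_l\|_{L_4}^2$. Given $Y_0,G_1,\dots,G_l$, the increment

$$
D_{l+1}-D_l=L^{-1/2}\,G_{l+1}\big(\sigma(Y_l)-S_l\big)
$$

is a centred Gaussian with expected squared norm $\frac nL\|\sigma(Y_l)-S_l\|^2$. Applying (3) conditionally, and then the triangle inequality in $L_2$, gives

$$
x_{l+1}\le x_l+\frac{3n}L\|\sigma(Y_l)-S_l\|_{L_4}^2 .
$$

By Lemmas 1 and 2,

$$
\|\sigma(Y_l)-S_l\|_{L_4}^2\le2\|\sigma(Y_l)-\sigma(Z_l)\|_{L_4}^2+2\|\sigma(Z_l)-S_l\|_{L_4}^2\le\frac4n(x_l+36).
$$

Hence $x_{l+1}\le x_l+\frac{12}L(x_l+36)$, and (4) yields $x_l\le36e^{12}$.

**Part 3.** By (6),

$$
Q_{l+1}-\mathbf q_{(l+1)/L}=Q_l-\mathbf q_{l/L}+\int_{l/L}^{(l+1)/L}\big(F(Q_l)-F(\mathbf q_s)-R_l\big)\,ds .
$$

Lemma 2 gives $\|R_l\|\le\mathbb E\|\sigma(Z_l)-S_l\|^2\le72/n$. Since $F$ is bounded on $\mathcal K$, we have $\|\mathbf q_s-\mathbf q_{l/L}\|\le C/L$ on the interval of integration. Since $F$ is Lipschitz on $\mathcal K$, the error $\delta_l=\|Q_l-\mathbf q_{l/L}\|$ satisfies

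$$
\delta_{l+1}\le\delta_l+\frac CL\Big(\delta_l+\frac1L+\frac1n\Big),\qquad\delta_0=0 .
$$

Now apply (4), and add $\|\mathbf q_t-\mathbf q_{\lfloor tL\rfloor/L}\|\le C/L$. ∎

In the remaining appendices, $t\in[0,1]$ is fixed and $l=\lfloor tL\rfloor$.

## Appendix B. Proof of Theorem 1

Take $b=a$ and write $v=e^{t/2}$. The map $\sigma$ is invariant under permutations of the rows, so the rows of $D_l$ are exchangeable. Part 2 of Proposition 1 then gives, for every $i$,

$$
\mathbb E|Y_l^i(a)-Z_l^i(a)|^2\le\frac1n\,\mathbb E\|D_l\|^2\le\frac Cn,
$$

where $Z_l(a)$ is the first column of $Z_l$.

The variables $\zeta^i=Z^i_l(a)\sqrt{v/(Q_l)_{11}}$ are i.i.d. $\mathcal N(0,v)$. Since $v\ge1$, part 3 gives

$$
\|Z_l^i(a)-\zeta^i\|_{L_2}=\big|\sqrt{(Q_l)_{11}}-\sqrt v\big|\le|(Q_l)_{11}-v|\le C\varepsilon .
$$

So the vectors $(Y_l^{i_k}(a))_{k\le m}$ and $(\zeta^{i_k})_{k\le m}$ are within $C\sqrt m\,\varepsilon$ of each other in $L_2$. This bounds the $\mathcal W_1$ distance between their laws. ∎

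## Appendix C. Proof of Theorem 2

Substituting $Y_l=Z_l+D_l$,

$$
\frac{Y_l^\top Y_l}n-\mathbf q_t=\frac{Z_l^\top D_l+D_l^\top Z_l+D_l^\top D_l}n+\Big(\frac{Z_l^\top Z_l}n-Q_l\Big)+(Q_l-\mathbf q_t).
$$

We bound the three terms in $L_2$.

- By Cauchy–Schwarz, the first is at most $\frac1n\big(2\|Z_l\|_{L_4}\|D_l\|_{L_4}+\|D_l\|_{L_4}^2\big)$. We have $\mathbb E\|Z_l\|^4\le3(4n)^2$, so part 2 of Proposition 1 bounds this by $C/\sqrt n$.
- The second is a centred average of $n$ i.i.d. matrices $zz^\top$ with $z\sim\mathcal N(0,Q_l)$. Its squared $L_2$ norm is at most $\mathbb E\|z\|^4/n\le48/n$.
- The third is at most $C\varepsilon$ by part 3 of Proposition 1.

The off-diagonal entry of the left-hand side is $\hat q_t(a,b)-q_t(a,b)$, which proves the theorem. ∎

## Appendix D. Proof of Theorem 3

Let $v=e^{t/2}\ge1$ and $r=\sqrt{\hat q_t(a,a)\,\hat q_t(b,b)}$. Then

$$
v\,\big(\hat c_t(a,b)-c_t(a,b)\big)=\hat q_t(a,b)-q_t(a,b)+\hat c_t(a,b)\,(v-r).
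$$

We have $|\hat c_t(a,b)|\le1$, and $r$ lies between $\hat q_t(a,a)$ and $\hat q_t(b,b)$. Therefore, almost surely,

$$
|\hat c_t(a,b)-c_t(a,b)|\le|\hat q_t(a,b)-q_t(a,b)|+|\hat q_t(a,a)-v|+|\hat q_t(b,b)-v| .
$$

By Theorem 2, each term on the right has $L_2$ norm at most $C\varepsilon$. ∎
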